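# Optimal rates for estimating the spectral measure of a bivariate extreme value distribution: ranks versus fitted Pareto tails

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a sample of size $n$ from a bivariate distribution with continuous marginals in a max-domain of attraction. Suppose that the dependence function and the marginal tails approach their limits at polynomial speed, with known exponents $\alpha$ and $\beta$, and that the extreme value indices lie in a given compact set. We determine, up to logarithmic factors, the minimax rate for estimating the spectral measure in bounded Lipschitz distance, both over all estimators and over rank estimators. The spectral measure may be arbitrary ($s=0$) or have smoothness $s\le1$. For $s=0$ and $\beta\ge\alpha$ the rate is $n^{-\alpha/\max(2\alpha+1,\alpha+2)}$, while the best rate for ranks is $n^{-\alpha/(2\alpha+2)}$. Ranks lose a power of $n$ exactly when $s<1/(2\vee2\alpha)$ and $\beta>\alpha/(2+s)$. The optimal rate does not depend on the extreme value indices. It is attained by using a separate threshold for each angular resolution and by fitting the Pareto tails jointly with the spectral measure.

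*AMS subject classifications.* Primary 62G32, 62C20; secondary 62G05, 62G30.
*Key words and phrases.* Generalised Pareto distribution, minimax rate, multivariate extremes, ranks, second order condition, spectral measure.

## 1 Introduction

The dependence between the extremes of two random variables is described by a spectral measure. Before this measure can be estimated, the variables must be put on a common scale, either by fitting generalised Pareto tails or by passing to ranks. In this paper we determine how fast the spectral measure can be estimated under second order conditions on the distribution function, and exactly when ranks suffice for that speed. We begin with the background.

Let $(\mathcal X_i,\mathcal Y_i)$, $i=1,\dots,n$, be i.i.d. with distribution function $F$ and continuous marginals $F_1,F_2$. Let $P$ be the law of $(X_i,Y_i)=(1-F_1(\mathcal X_i),1-F_2(\mathcal Y_i))$. If $F$ is in a max-domain of attraction, then $t^{-1}P(t\,\cdot)$ converges vaguely, as $t\downarrow0$, to a measure $\Lambda$ on $[0,\infty]^2\setminus\{(\infty,\infty)\}$. This limit is the image of $dr\,\Phi(d\theta)$ under $(r,\theta)\mapsto r(1\vee\cot\theta,1\vee\tan\theta)$. Here $\Phi$ is the spectral measure, a measure on $[0,\pi/2]$ subject only to

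$$\int(1\wedge\tan\theta)\,\Phi(d\theta)=\int(1\wedge\cot\theta)\,\Phi(d\theta)=1;\tag{1}$$

see de Haan and Resnick (1977).

Einmahl, de Haan and Sinha (1997) estimated $\Phi$ with fitted Pareto tails and obtained a limit theorem for positive extreme value indices. Einmahl, de Haan and Piterbarg (1998) removed this restriction by using ranks. Their estimator is the empirical spectral measure

$$\hat\Phi=\frac1k\sum_{i=1}^n1_{\{r_i\wedge r_i'\le k\}}\,\delta_{\arctan(r_i'/r_i)},\tag{2}$$

where $r_i$ and $r_i'$ are the ranks of $X_i$ and $Y_i$. Their data suggested that ranks also perform better than fitted tails, and ranks have since become the usual choice. Limit theorems do not decide this comparison, nor whether either estimator is optimal.

We study these questions when rectangle probabilities under $t^{-1}P(t\,\cdot)$ converge at speed $t^\alpha$, the marginal tails are generalised Pareto up to a relative error $t^\beta$, and $\Phi$ has smoothness $s\in[0,1]$. The value $s=0$ imposes no restriction on $\Phi$. Our main result gives the minimax exponent in bounded Lipschitz distance for every $(\alpha,\beta,s)$. For $s=0$ the rate is $n^{-\rho}$, up to logarithms, with

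$$\rho=\min\left\{\frac{\alpha}{2\alpha+1},\ \frac{\alpha}{\alpha+2},\ \max\Big(\frac{\alpha}{2\alpha+2},\frac{\beta}{2\beta+1}\Big)\right\}.$$

The best exponent for rank estimators is then $\alpha/(2\alpha+2)$. For $\alpha=\beta=1$, for example, the optimal rate is $n^{-1/3}$ and no function of the ranks does better than $n^{-1/4}$. For $s\ge1/2$ ranks attain the optimal exponent, but the estimator (2) does not, whatever the intermediate sequence $k$.

Informally, the reasons are as follows. An oscillation of angular width $h$ that moves $\Phi$ by $\epsilon$ changes the distribution function of $\Lambda$ by only $\epsilon h$. It need not be visible in the data before the level $t=(\epsilon h)^{1/\alpha}$, so each resolution needs its own threshold. At level $t$, ranks locate an angle only to within $(nt)^{-1/2}$, whereas a Pareto tail can be fitted at a level $t_0\gg t$ where there are more data.

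The main difficulty arises for a negative extreme value index $\gamma$. The error of the fitted tail is then magnified by $(t_0/t)^{|\gamma|}$ on the way from $t_0$ to $t$. We overcome this by fitting marginals and dependence together. The magnified error bends the rays along which $\Lambda$ is homogeneous, and we show that a bend compatible with the data cannot have displaced $\Phi$ by much.

The closest earlier result is that of Drees and Huang (1998). Under a second order condition of the same type, they found the best rate $n^{-\alpha/(2\alpha+1)}$ for the stable tail dependence function, and a rank estimator attains it. Univariate counterparts are due to Hall and Welsh (1984) and Drees (1998). Later work on (2) assumes that the bias is small in total variation (Einmahl and Segers (2009), Lhaut and Segers (2023)) or keeps it as a separate term (Clémençon et al. (2023)). Zhang et al. (2023) give minimax Wasserstein bounds for linear factor models with a known tail index, where no marginal standardisation is involved.

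Our proofs use three familiar ideas: minimum distance estimation (Yatracos (1985)), multiscale bounds for transport distances (see Niles-Weed and Berthet (2022)), and marginal transformations as nuisance directions in copula models (see Klaassen and Wellner (1997)).

The results are bivariate and concern worst-case risk. Our estimators use the constants of the model and are designed for the proof rather than for computation. We do not optimise the logarithmic factors.

Section 2 contains the results, Section 3 the proof of the main theorem, and Section 4 an application to failure regions.

## 2 Main Results

For finite measures on an interval, let $d(\mu,\mu')$ be the supremum of $|\int g\,d(\mu-\mu')|$ over all 1-Lipschitz $g$ with $|g|\le1$.

Let $\nu$ be the image of $(\tan\theta\wedge\cot\theta)\Phi(d\theta)$ under $z=\log\tan\theta$. It is a measure on $\mathbb R$ with $\int e^{|z|}d\nu\le2$, and by (1) it determines $\Phi$. On $(0,\infty)^2$, in the coordinates $z=\log(y/x)$ and $x\vee y$, the measure $\Lambda$ is the product of $\nu$ and Lebesgue measure. For any two spectral measures,

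$$d(\Phi,\Phi')\asymp d(\nu,\nu'),\tag{3}$$

with absolute constants. Indeed, by (1) we may subtract $g(0)(1\wedge\cot\theta)+g(\pi/2)(1\wedge\tan\theta)$ from a test function $g$. For $g$ vanishing at both endpoints, its Lipschitz constant is comparable to the bounded Lipschitz norm of $z\mapsto e^{|z|}g(\arctan e^z)$.

Fix $\alpha,\beta>0$, $s\in[0,1]$, a nonempty compact set $\Gamma\subset\mathbb R$ and a constant $A$. Put $\Theta=\Gamma\times[1/A,A]\times[-A,A]$. For $\vartheta=(\gamma,a,b)\in\Theta$ let
$$q_\vartheta(\xi)=b+a\,\frac{e^{\gamma\xi}-1}{\gamma},$$
read as $b+a\xi$ if $\gamma=0$.

**Condition 1** For all $x,y\ge0$, $\ |(P-\Lambda)([0,x]\times[0,y])|\le A(x\vee y)^{1+\alpha}$.

**Condition 2** For $j=1,2$ there is a $\vartheta_j\in\Theta$ such that $|1-F_j(q_{\vartheta_j}(\xi))-e^{-\xi}|\le Ae^{-(1+\beta)\xi}$ for all $\xi\ge0$.

**Condition 3** For $0<|u|\le1$, $\ \int e^{|z|}\,|\nu(dz+u)-\nu(dz)|\le A|u|^s$.

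Let $\mathcal F$ be the class of all $F$ with continuous marginals that satisfy these conditions. Throughout we assume $A\ge A_0$, where $A_0\ge8$ depends only on $\alpha$ and is specified below. Condition 3 is then void for $s=0$. Atoms of $\Phi$ at $0$ and $\pi/2$ are allowed for every $s$. Positive constants $c,C$ depend only on $(\alpha,\beta,s,\Gamma,A)$, and $n$ is always large.

All our lower bounds use the following examples. Put $\xi_1=-\log x$ and $\xi_2=-\log y$, so that $z=\xi_1-\xi_2$. Let $P_0$ have distribution function $(x^{-\alpha}+y^{-\alpha}-1)^{-1/\alpha}$. Its limit $\Lambda_0$ has distribution function $(x^{-\alpha}+y^{-\alpha})^{-1/\alpha}$, and $\nu_0$ has density $(1+\alpha)e^{\alpha|z|}(1+e^{\alpha|z|})^{-2-1/\alpha}$. So Conditions 1 and 3 hold with a constant depending only on $\alpha$, and we take $A_0$ at least twice this constant. The density $p_0$ of $(\xi_1,\xi_2)$ satisfies $|\partial_1\log p_0|\le C$, and $p_0\ge ce^{-\xi_2}$ for $|z|\le1$.

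Let $W(\xi_1,\xi_2)$ be smooth and vanish outside $\{0\le z\le1,\ \xi_2\ge3\}$, with $|W|+|\partial_1\partial_2W|$ at most a small multiple of $e^{-\xi_2}$. Adding $W$ to the distribution function of $P_0$ gives a law $P_W$ with uniform marginals and density $p_0+\partial_1\partial_2W\ge p_0/2$.

Fix three smooth functions: $\kappa\not\equiv0$ is supported in $[0,1/2]$; $\psi$ is positive on $(0,1)$ and zero elsewhere; $\omega$ increases from $0$ on $(-\infty,0]$ to $1$ on $[1,\infty)$. For $h,m\in(0,1]$, $\sigma_i\in\{0,1\}$, $T\ge3$ and a small constant $c_1$, put

$$w(z)=c_1mh^2\sum_{i=0}^{\lfloor1/h\rfloor-1}\sigma_i\,\kappa(z/h-i),\qquad W=e^{-\xi_2}w(z)\,\omega(\xi_2-T).\tag{4}$$

Then the distribution function of $\Lambda_0$ changes by $y\,w(z)$, and $\nu_0$ becomes $\nu_w=\nu_0-(w'+w'')\,dz$. Condition 1 holds if $mh^2\le e^{3\alpha}e^{-\alpha T}$, because $W=y\,w(z)$ for $y\le e^{-T-1}$. Condition 3 holds if $m\le h^s$, because the perturbation contributes at most $Cc_1m(1\wedge|u|/h)$. Finally, for smooth $w,\tilde w$ supported in $[0,1]$, integration by parts gives

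$$d(\nu_w,\nu_{\tilde w})\ge\|(w-\tilde w)+(w-\tilde w)'\|_1\ge\tfrac12\|w'-\tilde w'\|_1.\tag{5}$$

We use two standard facts (Tsybakov (2009), Chapter 2). If two laws have $\chi^2$-distance at most $C/n$, every test between them based on $n$ observations has error probabilities summing to at least $c$. Next, let laws be indexed by $\{0,1\}^N$, with neighbours at $\chi^2$-distance at most $C/n$ and parameters at distance at least $u$ times the Hamming distance. Then the minimax risk is at least $cNu$ (Assouad's lemma).

We first describe what the estimator (2) achieves.

**Theorem 1**

1. *For every sequence of integers $k$ with $k\to\infty$ and $k/n\to0$,*
$$\sup_{F\in\mathcal F}\mathrm E\,d(\hat\Phi,\Phi)\ge c\,n^{-\alpha/(2\alpha+2)}.$$
2. *If $\alpha<1$ and $k=\lceil n^{\alpha/(1+\alpha)}\rceil$, this supremum is at most $Cn^{-\alpha/(2\alpha+2)}$. For $\alpha=1$ the same holds with an extra factor $\log n$.*

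**Proof.** Put $t=k/n$, and define $\Phi_n$ by (2) with $(nX_i,nY_i)$ in place of $(r_i,r_i')$. We claim that

$$\mathrm E\,d(\hat\Phi,\mathrm E\Phi_n)\le Ck^{-1/2}.\tag{6}$$

Each value of the distribution function of $\Phi_n$ has variance at most $2/k$, so $\mathrm E\,d(\Phi_n,\mathrm E\Phi_n)\le Ck^{-1/2}$. The index sets of $\hat\Phi$ and $\Phi_n$ differ in at most $|\#\{X_i\le t\}-k|+|\#\{Y_i\le t\}-k|$ elements, and this has mean at most $2\sqrt k$.

To compare the angles, let $u_j=2\wedge|\log(nX_{(j)}/j)|$. Represent the order statistics by sums of exponential variables. Doob's inequality for their averages, which form a reverse martingale, gives $\mathrm E\max_{j\ge i}u_j\le Ci^{-1/2}$. The first coordinate changes the at most $2k$ angles in (2) by at most $\sum_{j\le k}u_j+2k\max_{j\ge k}u_j$ in total, which has mean at most $C\sqrt k$. The second coordinate is handled in the same way. This proves (6).

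1\. Compare $P_0$ with (4) for $h=1$, $m=k^{-1/2}$, $\sigma_0=1$ and $T=3$. A fixed Lipschitz function $g$, supported in $\{0\le\log\tan\theta\le1\}$, separates the two spectral measures by $ck^{-1/2}$. The statistic $\int g\,d\hat\Phi$ involves only points with both ranks at most $ek$. With probability tending to one it is therefore determined by the points with $X_i\wedge Y_i\le3t$. After censoring all other points, the two laws have $\chi^2$-distance at most $Ct/k=C/n$. Hence the maximal risk is at least $ck^{-1/2}$.

Next take $w$ as in (4) with $h=t^{\alpha/2}$, $m=1$ and all $\sigma_i=1$, but let $W=e^{-\xi_2}w(z)\psi(\xi_2+\log t)$. Then $P_W$ has limit $\Lambda_0$ and satisfies Conditions 1 and 3. In the coordinate $z$, the measure $\mathrm E\Phi_n$ changes by a fixed nonzero multiple of $w''(z)\,dz$. It thus moves a distance at least $c\|w'\|_1\ge ch$. By (6) the maximal risk is at least $ct^{\alpha/2}-Ck^{-1/2}$. Together the two bounds give $c(k^{-1/2}+t^{\alpha/2})\ge cn^{-\alpha/(2\alpha+2)}$.

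2\. For a test function $g$ we have $t\int g\,d(\mathrm E\Phi_n-\Phi)=\int\phi\,d(P-\Lambda)$, where
$$\phi=g(\theta)1_{\{x\wedge y\le t\}}-g(0)1_{\{y\le t\}}-g(\pi/2)1_{\{x\le t\}}.$$
This function vanishes outside $I_0=(0,t]^2$, the rectangles $I_j=(0,t]\times(2^{j-1}t,2^jt]$, $j\ge1$, and their mirror images. On $I_j$, both $|\phi|$ and the Lipschitz constant of $\phi$ in $(\xi_1,\xi_2)$ are at most $C2^{-j}$.

Divide each side of the form $(0,t]$ at the points $t(i/N)^2$, and any other side into $N$ equal parts. Replace $\phi$ on each cell by its value at the upper right corner. The $i$th part of $(0,t]$ has mass at most $2it/N^2$ and contributes an oscillation of at most $C2^{-j}/i$. So the integrals change by at most $C2^{-j}t/N$.

The resulting step function is a combination of indicators of rectangles $[0,x]\times[0,y]$. Its coefficients are mixed second differences, with absolute sum at most $C2^{-j}(N+\sum_{i,l\le N}1/(i\vee l))\le C2^{-j}N$. By Condition 1,
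$$\Big|\int_{I_j}\phi\,d(P-\Lambda)\Big|\le C2^{-j}\min\big\{t,\ t/N+N(2^jt)^{1+\alpha}\big\}.$$
Optimising over $N$ gives $d(\mathrm E\Phi_n,\Phi)\le C\sum_j2^{-j}(1\wedge t^{\alpha/2}2^{j(1+\alpha)/2})$. This is $O(t^{\alpha/2})$ if $\alpha<1$ and $O(t^{1/2}\log(1/t))$ if $\alpha=1$. Now use (6). □

We turn to arbitrary estimators. A *rank estimator* is any function of $(r_i,r_i')_{i\le n}$. Define

$$\rho_0=\frac{\alpha}{2\alpha+1},\qquad\rho_1=\frac{\alpha(1+s)}{2+s+\alpha(1+2s)},$$
$$\rho_2=\frac{\alpha(1+s)}{2+s+2\alpha},\qquad\rho_3=\rho_3(\beta)=\frac{\beta+s\alpha}{(1+s)(2\beta+1)}.$$

We say that the *minimax exponent* is $\rho$ if
$$c\,n^{-\rho}\le\inf_{\tilde\Phi}\sup_F\mathrm E\,d(\tilde\Phi,\Phi)\le C(\log n)^C\,n^{-\rho}.$$

**Theorem 2** *Let $\alpha,\beta>0$ and $s\in[0,1]$, let $\Gamma$ be compact and nonempty, and let $A\ge A_0$.*

1. *Over $\mathcal F$ and all estimators, the minimax exponent is $\rho_0\wedge\rho_1\wedge(\rho_2\vee\rho_3)$.*
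2. *Over $\mathcal F$ and all rank estimators, it is $\rho_0\wedge\rho_1\wedge\rho_2$. This is also the exponent over all estimators if Condition 2 is dropped.*
3. *If the marginals are fixed and known, it is $\rho_0\wedge\rho_1$.*

*The upper bounds are attained by estimators that satisfy (1).*

The function $\rho_3(\cdot)$ is monotone, and it is strictly increasing if and only if $2s\alpha<1$. Also $\rho_3(\alpha/(2+s))=\rho_2$ and $\rho_3(\alpha)=\rho_0$, and $\rho_2<\rho_1$ if and only if $s<1/2$. Comparing exponents gives the following.

**Corollary** *Under the assumptions of Theorem 2:*

1. *Rank estimators lose a power of $n$ if and only if $s<1/(2\vee2\alpha)$ and $\beta>\alpha/(2+s)$.*
2. *If $\beta\ge\alpha$, the minimax exponent is the same as for known marginals.*
3. *The estimator (2) loses a power of $n$ for every intermediate sequence if $s>0$ or $\beta>\alpha/2$. If $s=0$, $\beta\le\alpha/2$ and $\alpha<1$, it is minimax up to a constant for suitable $k$.*

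## 3 Proof of Theorem 2

### A. Lower bounds

**A.1.** Fix the marginals. In (4) let $m\le h^s$, and put $\epsilon=mh$ and $e^{-T}=t=(\epsilon h)^{1/\alpha}$. Conditions 1 and 3 hold. Changing one $\sigma_i$ gives a $\chi^2$-distance of at most $Cm^2ht=Ct\epsilon^2/h$. By (5), the parameters are at distance at least $cmh^2$ times the Hamming distance. So the minimax risk is at least $c\epsilon$ whenever $nt\epsilon^2\le h$.

This inequality holds for $h=1$, $\epsilon=n^{-\rho_0}$, and also for $\epsilon=h^{1+s}=n^{-\rho_1}$. The exponent is therefore at most $\rho_0\wedge\rho_1$ in all three parts.

**A.2.** We now hide a shift of $\nu$ in a marginal. Let $\alpha/(2+s)\le\beta'\le\alpha$, let $c_2$ be a small constant, and put
$$t=n^{-1/(2\beta'+1)},\qquad h=t^{(\alpha-\beta')/(1+s)},\qquad u=c_2t^{\beta'}\le c_2h.$$
Take $w$ and $W$ from (4) with $m=h^s$, all $\sigma_i=1$ and $T=3$. Define
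$$S(\xi)=\xi+u\,\omega(\xi+\log t),\qquad W^*(\xi_1,\xi_2)=W(S^{-1}(\xi_1),\xi_2).$$
The function $W^*$ differs from $y\,w(z-u)\omega(\xi_2-3)$ only where $y\ge e^{-2}t$, and there by at most $u\|w'\|_\infty y\le Cc_2t^\alpha y$. Hence $P_{W^*}$ satisfies Conditions 1 and 3, and its measure $\nu$ is $\nu_{w(\cdot-u)}$. By (5) and Taylor's formula,

$$d(\nu_w,\nu_{w(\cdot-u)})\ge\tfrac12\big(u\|w''\|_1-u^2\|w'''\|_1\big)\ge c\,uh^s\ge c\,n^{-\rho_3(\beta')}.\tag{7}$$

Fix $\gamma\in\Gamma$ and let $q=q_{(\gamma,1,0)}$. Let $F$ be the law of $(q(\xi_1),q(\xi_2))$ under $P_W$, and $F^*$ the law of $(q(S^{-1}(\xi_1)),q(\xi_2))$ under $P_{W^*}$. After applying $q^{-1}$ to both coordinates, their densities are
$$p_0+\partial_1\partial_2W\qquad\text{and}\qquad p_0(S(\xi_1),\xi_2)\,S'(\xi_1)+\partial_1\partial_2W.$$
These differ by at most $Cup_01_{\{\xi_1\ge-\log t\}}$. So the $\chi^2$-distance is at most $Cu^2t\le C/n$, and (7) is a lower bound for the maximal risk over $\{F,F^*\}$.

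The ranks have the same law under $F^*$ as under the member of $\mathcal F$ with the same copula and the marginals of $F$. Taking $\beta'=\alpha/(2+s)$ thus proves both lower bounds in part 2.

For part 1 we check Condition 2 for $F^*$. The function $q(\cdot-u)$ equals $q_\vartheta$ with $\vartheta=(\gamma,e^{-\gamma u},q(-u))\in\Theta$. Moreover,
$$1-F_1^*(q(\xi-u))=1\wedge e^{-S(\xi-u)}.$$
This equals $e^{-\xi}$ if $e^{-\xi}\le e^{-2}t$, and is within $2ue^{-\xi}$ of it otherwise. So $F^*\in\mathcal F$ when $\beta'\ge\beta$. If $\beta<\alpha$, take $\beta'=\beta\vee\frac{\alpha}{2+s}$, for which $\rho_3(\beta')\le\rho_2\vee\rho_3$. If $\beta\ge\alpha$, then $\rho_2\vee\rho_3\ge\rho_0$ and A.1 suffices.

### B. Upper bounds

We may assume that the sample consists of two halves of size $n$. Put $L=\log n$, and write $u\preceq v$ for $u\le CL^Cv$. Let $\mathcal N$ be the set of all $\nu$ that come from spectral measures and satisfy Condition 3. Minimisations over $\mathcal N$ are carried out to within $1/n$, in a countable weakly dense subset, so the estimators are measurable.

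**B.1.** We first reduce the problem to a single resolution. Let $K$ be a smooth symmetric probability density supported in $[-1/2,1/2]$, and put
$$f_{h,\nu}(z)=\int K\Big(\frac{z-\zeta}{h}\Big)\nu(d\zeta).$$
For $\nu,\nu'\in\mathcal N$ and $J\ge0$,

$$d(\nu,\nu')\le C\sum_{j=0}^J\|f_{2^{-j},\nu}-f_{2^{-j},\nu'}\|_1+C2^{-J(1+s)}.\tag{8}$$

To see this, let $K_h=K(\cdot/h)/h$ and let $g$ be a test function. Expand $g*K_{2^{-J}}*K_{2^{-J}}$ as a telescoping sum, using
$$K_h*K_h-K_{2h}*K_{2h}=(K_h-K_{2h})*(K_h+K_{2h})$$
and $\|g*(K_h-K_{2h})\|_\infty\le Ch$. This gives the sum in (8). The remainder is an average, over $|u|\le2^{-J}$, of the integrals of $g(z)-\frac12g(z+u)-\frac12g(z-u)$. Moving one of the two differences onto the measure, Condition 3 bounds these integrals by $A|u|^{1+s}$.

Put $t_\beta=n^{-1/(2\beta+1)}$.

**Proposition** *Fix $c_0>0$. Let $0<h\le1$, $n^{c_0-1}\le t\le n^{-c_0}$ and $k=nt$. In each of the following cases there is an estimator $\hat f$ such that, uniformly over $\mathcal F$, with probability at least $1-C/n$,*
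$$\|\hat f-f_{h,\nu}\|_1\preceq B:=\frac{t^\alpha}{h}+\sqrt{\frac{h+\eta}{k}}+h^s\eta.$$

(a) *$\eta=k^{-1/2}$. Here $\hat f$ is a rank estimator and Condition 2 is not needed.*

(b) *$t\le t_\beta$ and $\eta=t_\beta^\beta+1/k$.*

We deduce the theorem from this. Let $\rho$ be the exponent in part 1 or 2, and put $\epsilon=n^{-\rho}$ and $h_*=\epsilon^{1/(1+s)}$. For $h\in[h_*,1]$ use the threshold $t=(\epsilon h)^{1/\alpha}$.

The inequality $h/k\le\epsilon^2$ holds at $h=1$ because $\rho\le\rho_0$, and at $h=h_*$ because $\rho\le\rho_1$. Since $h/k$ is monotone in $h$, it holds in between. In particular $1/k\le\epsilon$, and $t$ lies in the range of the Proposition for a suitable $c_0$. If also

$$h^s\eta\le2\epsilon,\tag{9}$$

then $\eta\le2h$ and $B\le C\epsilon$.

If $\rho\le\rho_2$, then $h^sk^{-1/2}\le\epsilon$ at $h=1$ and at $h=h_*$, so (a) gives (9) for all $h$. Otherwise we are in part 1 with $\rho_2<\rho\le\rho_0\wedge\rho_3$, which forces $2s\alpha<1$. Use (a) for $t>t_\beta$ and (b) for $t\le t_\beta$. Since $h^s=\epsilon^{-s}t^{s\alpha}$, both $h^sk^{-1/2}$ in the first range and $h^st_\beta^\beta$ in the second are at most
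$$\epsilon^{-s}t_\beta^{s\alpha+\beta}=\epsilon^{-s}n^{-(1+s)\rho_3}\le\epsilon.$$
So (9) holds again.

Now choose $\tilde\nu\in\mathcal N$ to minimise $\sum_h\|\hat f_h-f_{h,\tilde\nu}\|_1$, the sum running over dyadic $h\in[h_*,1]$. By (8) and (3), the corresponding spectral measure satisfies $d(\tilde\Phi,\Phi)\preceq\epsilon$ with probability at least $1-CL/n$. The loss is bounded, so the upper bounds in parts 1 and 2 follow. For part 3, transform the known marginals to exact Pareto form and apply part 1 with $\beta=\alpha$.

It remains to prove the Proposition. Fix $h$ and $t$, write $f_\nu=f_{h,\nu}$, and put
$$T=\log\frac1t,\qquad Z=\log\frac{k}{L^4},\qquad\bar\xi=\log\frac{n}{L^3},\qquad\delta(\xi)=L\sqrt{e^\xi/n},$$
$$\delta_z=\delta(T+|z|)=L\sqrt{e^{|z|}/k},\qquad\eta_z=\delta_z\wedge L^3\eta\,e^{|z|}.$$
Then $\delta(\bar\xi)\to0$, and $\delta_z^2\le\eta_z$ for $|z|\le Z+5$. For every $\nu\in\mathcal N$ we have $\int_{|z|>Z}f_\nu\le Che^{-Z}\preceq B$. So only $|z|\le Z$ matters.

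**B.2.** Let $F_{1n},F_{2n}$ be the empirical marginals of the first half of the sample, and $\mathbb P_n$ the empirical measure of the second half. Call a distribution $G_j$ on $\mathbb R$ *compatible* if
$$\big|\sqrt{G_j(I)}-\sqrt{F_{jn}(I)}\big|\le L/\sqrt n\quad\text{for all intervals }I.$$
Apply Bernstein's inequality to the intervals between the quantiles of $F_j$ of order $i/n$, and bracket the other intervals. This shows that, with probability at least $1-1/n$, both $F_j$ are compatible even with half the tolerance. From now on we condition on a first half for which this holds.

Write $\Xi_{G_j}=-\log(1-G_j)$. For compatible $G_j$ and $\tilde G_j$, with $G_j$ continuous, define the *displacement* from $G_j$ to $\tilde G_j$ by
$$D_j(\xi)=\Xi_{\tilde G_j}\big(G_j^{\leftarrow}(1-e^{-\xi})\big)-\xi.$$
The function $\xi+D_j(\xi)$ is nondecreasing. For $0<\xi\le\xi'\le\bar\xi\wedge(\xi+2)$,

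$$|D_j(\xi)|\le C\delta(\xi),\qquad|D_j(\xi')-D_j(\xi)|\le C\big(\delta(\xi)\sqrt{\xi'-\xi}+\delta(\xi)^2\big).\tag{10}$$

Indeed, an interval of $G_j$-mass $p$ has $\tilde G_j$-mass within $4L\sqrt{p/n}+4L^2/n$ of $p$. Apply this to the upper tails of mass $e^{-\xi}$ and $e^{-\xi'}$ and to their difference, and divide by $e^{-\xi}$.

A pair $G=(G_1,G_2)$ assigns to a data point $(u_1,u_2)$ the coordinates $\xi_j=\Xi_{G_j}(u_j)$, and hence
$$\zeta=\xi_1-\xi_2,\qquad\tau=\xi_1\wedge\xi_2-T.$$
Passing from $G$ to $\tilde G$ adds to $\zeta$ the amount

$$D(\zeta,\tau)=D_1(T+\tau+\zeta^+)-D_2(T+\tau+\zeta^-).\tag{11}$$

Let $\mathcal C$ be the set of 1-Lipschitz functions on $\mathbb R$ that vanish outside $[0,1]$. For $\chi\in\mathcal C$ define a function of the data point by
$$\phi^G_{z,\chi}=t^{-1}K\Big(\frac{z-\zeta}{h}\Big)\chi(\tau)e^\tau,$$
with value zero if some $\xi_j$ is infinite. For a signed measure $\mu$ write $\mu\phi=\int\phi\,d\mu$ and
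$$\|\mu\|_G=\int_{|z|\le Z+1}\ \sup_{\chi\in\mathcal C}|\mu\phi^G_{z,\chi}|\,dz.$$

For continuous $G$ and $\nu\in\mathcal N$, restrict the measure $\Lambda$ belonging to $\nu$ to $(0,1)^2$. Let $Q_{G,\nu}$ be its image under $(x,y)\mapsto(G_1^\leftarrow(1-x),G_2^\leftarrow(1-y))$. As $\Lambda=te^{-\tau}d\tau\,\nu(d\zeta)$,

$$Q_{G,\nu}\,\phi^G_{z,\chi}=f_\nu(z)\int\chi.\tag{12}$$

We write $Q_{F,\nu}$ when $G=(F_1,F_2)$.

**Lemma 1** *Let $\nu$ be the true measure and $G$ a compatible pair. With conditional probability at least $1-e^{-L^2}$, $\ \|\mathbb P_n-Q_{F,\nu}\|_G\preceq B$.*

**Proof.** As a function of $(\xi_1,\xi_2)$, the test function has the form $U(\xi_1-\xi_2)H(\xi_1\wedge\xi_2)$. Its mixed derivative is a measure with total variation at most
$$\|U''\|_1\|H\|_1+(\|U'\|_1+\|U\|_\infty)\|H'\|_1\le\frac{C}{th}.$$
So it is a signed mixture, of that total weight, of indicators of sets $\{\xi_1\ge u_1,\ \xi_2\ge u_2\}$ with $u_1,u_2\ge T$. By monotonicity and (10), such a set corresponds in the true coordinates $(x,y)$ to a rectangle in $[0,2t]^2$ with a corner at the origin. Condition 1 gives $|(F-Q_{F,\nu})\phi^G_{z,\chi}|\le Ct^\alpha/h$.

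For the random part put $g_{z,l}=t^{-1}K((z-\zeta)/h)1_{\{0\le\tau\le l\}}$. Writing $\chi(\tau)e^\tau$ as the integral of its derivative,
$$\sup_{\chi}|(\mathbb P_n-F)\phi^G_{z,\chi}|\le C\int_0^1|(\mathbb P_n-F)g_{z,l}|\,dl.$$
By the moment form of Bernstein's inequality, $(\mathbb P_n-F)g_{z,l}$ has $L^p$-norm at most $C\big((p\,Fg_{z,l}^2/n)^{1/2}+p/k\big)$ for $p\ge2$. Also $\int Fg_{z,l}^2\,dz\le Ch/t$. By the inequalities of Minkowski and Cauchy–Schwarz, $\|\mathbb P_n-F\|_G$ has $L^p$-norm at most $C(\sqrt{pLh/k}+pL/k)$. Take $p=L^2$, apply Markov's inequality, and note that $\eta\ge1/k$. □

**B.3.** The next lemma shows that a change of marginals acts on $f_\nu$ approximately as an average of translations.

**Lemma 2** *Let $\nu\in\mathcal N$. Let $G,\tilde G$ be compatible pairs, $G$ continuous, with displacement $D$. Let $V(z,\tau)$ be continuous and locally Lipschitz in $z$, and suppose that for $|z|\le Z+5$ and $-1\le\tau\le2$,*

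$$|V|+|\partial_zV|\le C\delta_z,\qquad|D-V|\le C\eta_z.\tag{13}$$

*Then for every constant $C'$ there is a function $\mathcal E\ge0$ on $[-Z-1,Z+1]$, with $\int\mathcal E\preceq B$, such that*
$$\Big|Q_{G,\nu}\,\phi^{\tilde G}_{z,\chi}-\int f_\nu(z-v(\tau))\chi(\tau)\,d\tau\Big|\le\mathcal E(z)$$
*for all $|z|\le Z+1$, all $\chi\in\mathcal C$ and all measurable $v$ with $|v-V(z,\cdot)|\le C'\eta_z$ on $[0,1]$.*

**Proof.** By (10),
$$Q_{G,\nu}\,\phi^{\tilde G}_{z,\chi}=\iint K\Big(\frac{z-\zeta-D(\zeta,\tau)}{h}\Big)\chi(\tilde\tau)e^{\tilde\tau-\tau}\,\nu(d\zeta)\,d\tau,$$
where $|\tilde\tau-\tau|\le C\delta_z$. By monotonicity only $|\zeta-z|\le1$ and $-1\le\tau\le2$ contribute, and all double integrals below are over this range.

Put $\zeta_0=z-V(z,\tau)$ and $D_0=D(\zeta_0,\tau)$. By (13) and $\delta_z^2\le\eta_z$, we have $D_0=V(z,\tau)+O(\eta_z)$ and
$$z-\zeta-D(\zeta,\tau)=\zeta_0-\zeta+O(\eta_z+\delta_z|\zeta-\zeta_0|).$$
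Suppose the kernel is nonzero, either as written or with $D_0$ in place of $D(\zeta,\tau)$. Then $|\zeta-\zeta_0|\le C(h+\eta_z)$, and (10) gives
$$|D(\zeta,\tau)-D_0|\le\sigma_z:=C\delta_z\sqrt{h+\eta_z}.$$
Replace $D(\zeta,\tau)$ by $D_0$ and $\tilde\tau$ by $\tau$. Since $\delta_z\le1\wedge(\sigma_z/h)$, the error is at most
$$\mathcal E_1(z)=C\Big(1\wedge\frac{\sigma_z}{h}\Big)\iint1_{\{|z-\zeta-D(\zeta,\tau)|\le h+\sigma_z\}}\,\nu(d\zeta)\,d\tau.$$
Integrate over $z$ first, using $\sigma_z\asymp\sigma_\zeta$. This gives
$$\int\mathcal E_1\le C\int\sigma_\zeta\,\nu(d\zeta)\preceq\sqrt{\frac{h+\eta}{k}}\int e^{|\zeta|}\nu(d\zeta)\preceq B.$$

After the replacement the integral equals $\int f_\nu(z-D_0)\chi(\tau)\,d\tau$. Replacing $D_0$ by $v(\tau)$ costs at most
$$\mathcal E_2(z)=\int_0^1\int_{|u-\zeta_0|\le C\eta_z}|f_\nu'(u)|\,du\,d\tau.$$
Since $\partial\zeta_0/\partial z\ge1/2$, we get $\int\mathcal E_2\le C\int\eta_u|f_\nu'(u)|\,du$. Finally $\int K'=0$, so
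$$f_\nu'(u)\,du=\int K'(l)\,\{\nu(du-hl)-\nu(du)\}\,dl.$$
Condition 3 gives $\int e^{|u|}|f_\nu'(u)|\,du\le Ch^s$, and thus $\int\mathcal E_2\preceq h^s\eta$. Take $\mathcal E=\mathcal E_1+\mathcal E_2$. □

*Proof of the Proposition, case (a).* Here $\eta_z=\delta_z$. Let $\tilde G=(F_{1n},F_{2n})$ and fix $\chi\in\mathcal C$ with $\int\chi>0$. Put $\hat f(z)=\mathbb P_n\phi^{\tilde G}_{z,\chi}/\int\chi$ for $|z|\le Z$, and $\hat f=0$ elsewhere. This depends only on the ranks in the whole sample. Apply Lemma 1, and then Lemma 2 with $G=(F_1,F_2)$ and $V=v=0$. □

**B.4.** We turn to case (b). Put $T_\beta=\log(1/t_\beta)\le T$ and $\lambda=Lt_\beta^\beta=\delta(T_\beta)$. Note that $\lambda\le\eta_z$ for all $z$. Call a continuous compatible $G_j$ a *candidate with label* $\vartheta\in\Theta$ if
$$|\Xi_{G_j}(q_\vartheta(\xi))-\xi|\le\lambda\quad\text{for }T_\beta-5\le\xi\le\bar\xi.$$

For $0\le\xi\le L$, both $|\partial_\vartheta q_\vartheta|$ and $1/q_\vartheta'$ are at most $n^C$. So there is a set $\Theta_n\subset\Theta$ with at most $n^C$ elements and the following property. For each $\vartheta\in\Theta$, some $\vartheta^*\in\Theta_n$ has $q_{\vartheta^*}(\xi)$ between $q_\vartheta(\xi-1/n)$ and $q_\vartheta(\xi+1/n)$ on the above range. By Condition 2, $F_j$ is then a candidate with a label $\vartheta_j^*\in\Theta_n$, even with half the tolerances.

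Fix a sequence that is uniformly dense among the continuous distribution functions. For each $j$ and each $\vartheta\in\Theta_n$, select its first member that is a candidate with label $\vartheta$, if there is one. Let $\mathcal G$ be the set of pairs of selected candidates, each with its labels. It has at most $n^C$ elements and depends only on the first half of the sample. It contains a pair $G^*$ with labels $(\vartheta_1^*,\vartheta_2^*)$.

**Lemma 3** *Let $G_j,\tilde G_j$ be candidates with labels $\vartheta=(\gamma,a,b)$ and $\tilde\vartheta=(\tilde\gamma,\tilde a,\tilde b)$, and with displacement $D_j$. On $[T_\beta-2,\bar\xi-3]$ the function $V_j(\xi)=q_{\tilde\vartheta}^{-1}(q_\vartheta(\xi))-\xi$ is well defined, and*
$$|V_j|+|V_j'|\le C\delta,\qquad|D_j-V_j|\le C\lambda,\qquad|V_j'+\tilde\gamma V_j|\le C(L\lambda+\delta^2).$$

**Proof.** We first work on $[T_\beta-3,\bar\xi-2]$, where $\lambda\le C\delta$. Compatibility gives $\Xi_{\tilde G_j}(q_\vartheta(\xi))=\xi+O(\delta(\xi))$. By monotonicity, $q_\vartheta(\xi)$ lies between the values $q_{\tilde\vartheta}(\xi\pm C\delta(\xi))$. So $V_j$ is defined and $|V_j|\le C\delta$.

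Differentiating $q_{\tilde\vartheta}(\xi+V_j(\xi))=q_\vartheta(\xi)$ gives the exact identity
$$\log(1+V_j')+\tilde\gamma V_j=\log(a/\tilde a)+(\gamma-\tilde\gamma)\xi=:\ell(\xi).$$
By the mean value theorem, $|V_j'|\le C\lambda$ at some point of $[T_\beta,T_\beta+1]$ and at some point of $[T_\beta+2,T_\beta+3]$. So $|\ell|\le C\lambda$ at both points. As $\ell$ is affine,
$$|\ell(\xi)|\le C(1+|\xi-T_\beta|)\lambda\le C(\delta(\xi)\wedge L\lambda).$$
The identity now gives the first and third bounds.

For the second, monotonicity shows that $G_j^\leftarrow(1-e^{-\xi})=q_\vartheta(\xi')$ for some $\xi'$ with $|\xi'-\xi|\le2\lambda$. Hence
$$\xi+D_j(\xi)=\xi'+V_j(\xi')+O(\lambda)=\xi+V_j(\xi)+O(\lambda).\qquad\square$$

For two pairs of candidates, form $V(z,\tau)$ from $V_1,V_2$ as in (11). By Lemma 3 it satisfies (13). It depends only on the labels.

**B.5.** We now fit marginals and dependence together. Let $(\hat G,\hat\nu)$ minimise
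$$\max_{\tilde G\in\mathcal G}\|\mathbb P_n-Q_{G,\nu'}\|_{\tilde G}\qquad\text{over }(G,\nu')\in\mathcal G\times\mathcal N,$$
and put $\hat f=f_{\hat\nu}$. (If $\mathcal G$ is empty, which happens only outside the event on which we have conditioned, put $\hat f=0$.) Write $f=f_\nu$.

With conditional probability at least $1-1/n$, the bound of Lemma 1 holds for all $\tilde G\in\mathcal G$. The pairs $(F_1,F_2)$ and $G^*$ have the same labels. Two applications of Lemma 2, with the same $V$ and with $v=V(z,\cdot)$, therefore give $\|Q_{F,\nu}-Q_{G^*,\nu}\|_{\tilde G}\preceq B$. So the minimum is $\preceq B$, and

$$\|Q_{G^*,\nu}-Q_{\hat G,\hat\nu}\|_{\tilde G}\preceq B\qquad\text{for }\tilde G=\hat G\text{ and }\tilde G=G^*.\tag{14}$$

We must deduce that $\hat f$ is close to $f$, although $\hat G$ need not be close to $G^*$.

Let $V$ belong to the passage from $G^*$ to $\hat G$. By Lemma 3, the function for the reverse passage is $-V+O(\delta_z^2)$. Let $\hat\gamma_j$ be the index in the label of $\hat G_j$. Fix $|z_0|\le Z$ and integrate the last inequality of Lemma 3, in one of two ways.

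- If $\hat\gamma_j\ge-1/L$, integrate from $T_\beta$. This gives $|V_j(\xi)|\le C(L^2\lambda+\delta(\xi)^2)$ for $\xi\ge T_\beta$.
- If $\hat\gamma_j<-1/L$, integrate over a unit interval. This gives $V_j(\xi+\tau)=V_j(\xi)e^{|\hat\gamma_j|\tau}+O(L\lambda+\delta(\xi)^2)$ for $0\le\tau\le1$.

In both cases the error is also $O(\delta(\xi))$. Hence there is a function
$$v(\tau)=b_1e^{g_1\tau}-b_2e^{g_2\tau},\qquad1/L\le g_1,g_2\le C,$$
with $b_j=0$ in the first case, such that
$$|v-V(z_0,\cdot)|\le C\eta_{z_0}\ \text{ on }[0,1],\qquad R:=\max_{[0,1]}|v|\le C\delta_{z_0}.$$
By (13), also $|v-V(z,\cdot)|\le C\eta_z$ whenever $|z-z_0|\le R$.

Combine (12), (14) and Lemma 2 in both directions. We obtain a function $\mathcal E$, *not depending on $z_0$*, with $\int\mathcal E\preceq B$, such that for all $\chi\in\mathcal C$,

$$\Big|\int f(z-v(\tau))\chi(\tau)\,d\tau-\hat f(z)\int\chi\Big|\le\mathcal E(z),\qquad|z-z_0|\le R,\tag{15}$$

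$$\Big|\int\hat f(z_0+v(\tau))\chi(\tau)\,d\tau-f(z_0)\int\chi\Big|\le\mathcal E(z_0).\tag{16}$$

The left-hand sides are bounded, so we may assume $\mathcal E\le C$. Extend $\mathcal E$ by zero and let $M\mathcal E$ be its Hardy–Littlewood maximal function. We claim that

$$|\hat f(z_0)-f(z_0)|\le C\mathcal E(z_0)+CL^2M\mathcal E(z_0).\tag{17}$$

Put $\Delta^2=\int\psi\,v'^2$. Both $v$ and $v'$ solve $u''=(g_1+g_2)u'-g_1g_2u$, and a nonzero solution has $\int\psi u^2>0$. By compactness of the set of coefficients and normalised initial values,
$$|v'|+|v''|+|v'''|\le C\Delta\quad\text{on }[0,1].$$
The equation for $v$, with $g_1g_2\ge L^{-2}$, then gives

$$R\le CL^2\Delta.\tag{18}$$

In words, a displacement cannot be much larger than its own variation along a ray. If $\Delta=0$, then $v=0$ and (16) gives (17). Otherwise define
$$\chi_0=\psi v'^2/\Delta^2,\qquad\chi_1=\psi v'/\Delta^2,\qquad\bar f(z)=\int f(z-v(\tau))\chi_0(\tau)\,d\tau.$$
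Here $\chi_0$ is a probability density with Lipschitz constant at most $C$. The function $\chi_1'$ has integral zero and Lipschitz constant at most $C/\Delta$. Integration by parts gives $\bar f'(z)=\int f(z-v(\tau))\chi_1'(\tau)\,d\tau$. Applying (15) to multiples of $\chi_0$ and $\chi_1'$ yields

$$|\bar f-\hat f|\le C\mathcal E,\qquad|\bar f'|\le C\mathcal E/\Delta\qquad\text{on }[z_0-R,z_0+R].\tag{19}$$

By (16) and (19),
$$\begin{aligned}|f(z_0)-\hat f(z_0)|\le{}&C\mathcal E(z_0)+C\int\mathcal E(z_0+v(\tau))\chi_0(\tau)\,d\tau\\&+\int|\bar f(z_0+v(\tau))-\bar f(z_0)|\,\chi_0(\tau)\,d\tau.\end{aligned}$$
Both integrals are at most $(C/\Delta)\int_{z_0-R}^{z_0+R}\mathcal E$. For the second, this follows from (19). For the first, use $\chi_0\le C|v'|/\Delta$ and change variables, noting that $v'$ has at most one zero. Now (18) proves (17).

Finally, $M\mathcal E\le C$, and the weak type inequality gives $|\{M\mathcal E>u\}|\le Cu^{-1}\int\mathcal E$. Therefore
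$$\int_{-Z}^ZM\mathcal E\le\frac{2Z}{n}+C\Big(\int\mathcal E\Big)\int_{1/n}^C\frac{du}{u}\preceq B.$$
Integrating (17) over $|z_0|\le Z$ proves case (b) of the Proposition, and with it Theorem 2. □

## 4 An application

The data that motivated (2) were wave heights and water levels in front of a sea dike. Such a structure fails when a combination of the two variables is large, so the failure region is typically curved.

We describe such regions on the standardised scale. Let $\mathcal H$ be the class of functions $H:[0,\infty)^2\to[0,\infty)$ that are nondecreasing, homogeneous of order one and 1-Lipschitz. For $H\in\mathcal H$ the failure probability is governed by
$$\pi(H)=\lim_{t\downarrow0}t^{-1}\,\mathrm P\{H(1/X,1/Y)>1/t\}=\int H(1\wedge\tan\theta,1\wedge\cot\theta)\,\Phi(d\theta).$$

For any two spectral measures,
$$\sup_{H\in\mathcal H}|\pi(H)-\pi'(H)|\asymp d(\Phi,\Phi').$$
The upper bound is immediate. Conversely, a test function $g$ extends to a homogeneous $C$-Lipschitz function of $(u,v)\in[0,\infty)^2$. Adding $C(u+v)$ makes it nondecreasing, and by (1) this changes both integrals by the same amount.

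Theorem 2 therefore also gives the minimax exponents for estimating all these failure constants simultaneously. The table shows some values for $\beta=\alpha$.

| $\alpha$ | $s$ | estimator (2) | best rank estimator | best estimator |
|---|---|---|---|---|
| 1/2 | 0 | 1/6 | 1/6 | 1/5 |
| 1 | 0 | 1/4 | 1/4 | 1/3 |
| 1 | 1 | 1/4 | 1/3 | 1/3 |
| 2 | 0 | at most 1/3 | 1/3 | 2/5 |
| 2 | 1 | at most 1/3 | 2/5 | 2/5 |

The functions $H(u,v)=xu\vee yv$ correspond to rectangles, for which Drees and Huang (1998) found the exponent $\rho_0$. When $\beta\ge\alpha\ge1$, the whole class $\mathcal H$ can thus be estimated with the same exponent as rectangles, for arbitrary spectral measures and extreme value indices of either sign. No estimator based on ranks alone can do this.
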